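\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\tr}{tr}
\newcommand{\br}{\bar\rho}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\mathfrak h}

\begin{document}
\title{Tilted Toeplitz minors and the spectrum of\\ the periodic TASEP and KPZ fixed point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the slow part of the spectrum of the Totally Asymmetric Simple Exclusion Process (TASEP) with $N$ particles on a ring of $L$ sites. Let $\rho=N/L$, and let $N$ and $L-N$ tend to infinity. We prove that the eigenvalues with real part $O(\sqrt{\rho(1-\rho)}\,L^{-3/2})$ are indexed by pairs of partitions, and that they converge to explicit constants after a drift is subtracted and time is rescaled. In particular, the spectral gap is asymptotic to $13.018\ldots\times\sqrt{\rho(1-\rho)}\,L^{-3/2}$. This proves Bethe ansatz predictions of Gwa--Spohn, Golinelli--Mallick, and Prolhac.

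The eigenfunctions are tilted Toeplitz minors attached to the Wiener--Hopf factorizations, canonical or not, of one family of symbols. We give a Fredholm determinantal identity for them that holds for every factorization. For densities bounded away from $0$ and $1$, it yields the scaling limits of the eigenfunctions and a large-time expansion of the transition probabilities with an error uniform in $L$. The expansion passes to the periodic KPZ fixed point with continuous initial data, taken modulo additive constants. We thus find all bounded continuous eigenfunctions of this process and its exact rate of convergence to the Brownian bridge.
\end{abstract}

\section{Introduction}

Section~\ref{sub:background} describes the problem. In Section~\ref{sub:objects} we attach a tilted Toeplitz minor to each factorization of a binomial symbol and define the limiting objects. Section~\ref{sub:results} summarizes the theorems, and Section~\ref{sub:related} reviews earlier work.

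\subsection{Background}\label{sub:background}

In TASEP on $\mathbb Z/L\mathbb Z$, each of $N$ particles, $0<N<L$, jumps one step to the right at rate one whenever the target site is empty. The uniform measure $\pi$ is stationary. Let $\mathcal L$ be the generator, and let
\[
\gamma_{L,N}\coloneqq\min\{-\Re E\colon E\ne0\text{ is an eigenvalue of }\mathcal L\}
\]
be its spectral gap. Gwa and Spohn \cite{GS92} found by the Bethe ansatz that $\gamma_{L,L/2}\sim6.509\ldots\times L^{-3/2}$. Their computation is a standard source for the dynamical exponent $3/2$ of the Kardar--Parisi--Zhang (KPZ) class.

Such computations follow selected solutions of the Bethe equations. A proof must also show that none of the other solutions, of which there are about $\binom LN$, comes closer to the imaginary axis. Moreover, $\mathcal L$ is in general not normal, so its eigenvalues alone do not control $e^{t\mathcal L}$ uniformly in $L$. We settle both points.

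Our starting point is the note of Petrov \cite{Pet26}. It extends the Borodin--Okounkov--Geronimo--Case identity to the \emph{tilted Toeplitz minors} $\det[(\theta_i\xi_j\varphi)_{i-j}]$. These include the determinant through which the initial condition enters the periodic KPZ fixed point of Baik--Liao--Liu \cite{BLL26}. The identity of \cite{Pet26} is built on the canonical Wiener--Hopf factorization. The spectrum of TASEP appears when one allows all factorizations.

\subsection{Factorizations and tilted Toeplitz minors}\label{sub:objects}

Set
\[
M=L-N,\qquad \rho=N/L,\qquad \br=1-\rho,\qquad \sigma=\sqrt{\rho\br L},\qquad \eps=\sigma/L^2=\sqrt{\rho\br}\,L^{-3/2}.
\]
Lift a configuration to $\mathbb Z$ and label it as $\dots>x_{-1}>x_0>x_1>\cdots$, so that $x_{j+N}=x_j-L$. Define
\[
\lambda_j\coloneqq x_j+j,\qquad h(n)\coloneqq-\rho n-\min\{j\colon x_j\le n\}.
\]
The \emph{height function} $h$ is $L$-periodic, and $h(n)-h(n-1)$ equals $\br$ at particles and $-\rho$ at holes. A configuration on the ring is a height function modulo additive integers. We write $h^*(n)\coloneqq-h(-n)$ and $f^*(h)\coloneqq f(h^*)$.

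Consider the symbol
\[
\varphi(y)\coloneqq1-z\,b(y),\qquad b(y)\coloneqq y^{-M}(\rho+\br y)^L .
\]
For $z\neq0$ it has $L$ zeros. Any choice $S$ of $N$ of them gives a factorization
\begin{equation}\label{eq:fact}
\varphi=G\,\varphi_-\varphi_+,\qquad \varphi_+(y)=\prod_{v\in S}(1-y/v),\qquad \varphi_-(y)=\prod_{u\notin S}(1-u/y),
\end{equation}
with a constant $G$. Let $w_0,\dots,w_{N-1}$ be the images of $S$ under $w=-\rho/(\rho+\br y)$, and set
\begin{equation}\label{eq:Psi}
\Psi_S(h)\coloneqq\frac{\det\bigl[w_i^{N-1-j}(1+w_i)^{\lambda_j}\bigr]_{i,j=0}^{N-1}}{\det\bigl[w_i^{N-1-j}\bigr]_{i,j=0}^{N-1}} .
\end{equation}
This is the bialternant form \cite[Section~4.3]{Pet26} of the tilted Toeplitz minor with symbol $\prod_i(1-w_i/w)^{-1}$ and column tilts $(1+w)^{\lambda_{N-j}}$. It is also the Bethe function of TASEP \cite{MS13}, and the Bethe equations reduce to $G=1$.

In the variable $\zeta=\sigma\log y$, the symbol tends to $1-ze^{\zeta^2/2}$. Let $\mathcal R$ be the set of pairs $p=(z,S)$, where $z\ne0$ and $S$ is a sub-multiset of the roots of $ze^{\zeta^2/2}=1$ with the following property. For all large $R$, it contains half of the roots in the strip $|\Re\zeta|<R$, and outside the strip it consists of the roots with $\Re\zeta>0$. Continuation in $z$ makes $\mathcal R$ a disconnected Riemann surface, ramified only over $z=1$. For an entire function $f$ of at most exponential growth, define the regularized sum of $f$ over $S$ by
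\begin{equation}\label{eq:Sigma}
\Sigma_p[f]\coloneqq\sum_{\zeta\in S,\ |\Re\zeta|<R}f(\zeta)-\frac1{2\pi i}\int_{R+i\mathbb R}f(\zeta)\,d\log\bigl(1-ze^{\zeta^2/2}\bigr).
\end{equation}
It does not depend on the large $R$, and it is holomorphic in $p$. Put
\[
\alpha\coloneqq\Sigma_p[\zeta],\qquad k\coloneqq-\frac{\Sigma_p[\zeta^2]}{4\pi i},\qquad\chi\coloneqq-\frac{\Sigma_p[\zeta^3]}3 .
\]
For $z\notin[1,\infty)$, the set $S$ is obtained from the roots with $\Re\zeta>0$ by removing a finite set $H$ and adding a set $P$ of as many roots with $\Re\zeta<0$. Moving the contour to $i\mathbb R$ gives $\Sigma_p[1]=0$, $k=(\sum_H\zeta^2-\sum_P\zeta^2)/4\pi i\in\mathbb Z$, and
\begin{equation}\label{eq:alphachi}
\alpha=-\frac{\Li_{3/2}(z)}{\sqrt{2\pi}}+\sum_P\zeta-\sum_H\zeta,\qquad
\chi=-\frac{\Li_{5/2}(z)}{\sqrt{2\pi}}-\sum_P\frac{\zeta^3}3+\sum_H\frac{\zeta^3}3 .
\end{equation}
We add to $\mathcal R$ the point $o$ with $z=0$ on the \emph{principal sheet} $P=H=\varnothing$.

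\subsection{Main results}\label{sub:results}

\paragraph{Standing assumptions.}
All limits are taken as $\sigma\to\infty$, that is, as $\min(N,M)\to\infty$. The asymptotic statements in (3) and (4) below assume in addition that $\rho$ stays in a compact subset of $(0,1)$. We write
\[
\mathcal Z\coloneqq\{p\in\mathcal R\colon\alpha(p)=0\},\qquad \mathcal Z_A\coloneqq\{p\in\mathcal Z\colon\Re\chi(p)>-A\},
\]
where $A>0$ is always fixed and different from all $-\Re\chi(p)$, $p\in\mathcal Z$.

\paragraph{(1) The limiting spectrum (Theorem~\ref{thm:zeros}).}
The zeros of $\alpha$ are simple, and each $\mathcal Z_A$ is finite. The set $\mathcal Z$ is in bijection with pairs of partitions $(\mu,\mu')$, and $k=|\mu|-|\mu'|$.

\paragraph{(2) The spectrum and the gap of TASEP (Theorem~\ref{thm:spectrum}).}
For large $\sigma$, the eigenvalues of $\mathcal L$ with $\Re E>-A\eps$, counted with multiplicity, are exactly
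\begin{equation}\label{eq:spectrum}
E_{p,L}=\frac{2\pi i(1-2\rho)k(p)}L+\eps\bigl(\chi(p)+o(1)\bigr),\qquad p\in\mathcal Z_A .
\end{equation}
In particular, $\gamma_{L,N}\sim\gamma_*\eps$, where
\begin{equation}\label{eq:gap}
\gamma_*\coloneqq\max_{r\in\mathbb R}\Bigl\{\frac{\Li_{5/2}(-e^r)}{\sqrt{2\pi}}-\frac23\Re\,(2\pi i-2r)^{3/2}\Bigr\}.
\end{equation}
Numerically $\gamma_*=13.018\ldots$, twice the Gwa--Spohn constant. The proofs use only the bounds $0<\gamma_*<18$, which we verify.

\paragraph{(3) A Fredholm determinantal identity for all factorizations (Theorems~\ref{thm:fredholm} and~\ref{thm:eigenfunctions}).}
If $x_0=0$, then for every $z\neq0$ and every $S$,
\begin{equation}\label{eq:fredholm}
\Psi_S(h)=\det\bigl(I+zG^{-1}K_h\,T(\varphi_+)^{-1}T(\varphi_-)^{-1}\bigr).
\end{equation}
Here $T(\varphi_\pm)$ are triangular Toeplitz matrices, and $K_h$ is the kernel of a random walk forced to meet $h$. It follows that the eigenfunction with eigenvalue $E_{p,L}$ converges to an explicit Fredholm determinant $\Psi_p(\fh)$, defined for continuous periodic $\fh$.

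\paragraph{(4) Spectral expansion (Theorems~\ref{thm:expansion} and~\ref{thm:kpz}).}
The eigenvalues \eqref{eq:spectrum} account for $e^{t\mathcal L}$ up to an error $O(e^{-A\eps t})$, uniformly in $t$, in large $L$, and in the initial condition. Let $\mathcal H_\tau$ be the periodic KPZ fixed point started from a continuous $\fh$, and let $\mathfrak b$ be the Brownian bridge. For every bounded continuous $f$ invariant under adding constants,
\begin{equation}\label{eq:kpz}
\mathbb E_{\fh}f(\mathcal H_\tau)=\sum_{p\in\mathcal Z_A}e^{\tau\chi(p)}\,\Psi_p(\fh)\,
\frac{\mathbb E[\Psi_p^*(\mathfrak b)f(\mathfrak b)]}{\mathbb E[\Psi_p^*(\mathfrak b)\Psi_p(\mathfrak b)]}+O_A\bigl(e^{-A\tau}\|f\|_\infty\bigr).
\end{equation}
Hence the worst-case total variation distance to equilibrium is comparable to $e^{-\gamma_*\tau}$. The expansion is asymptotic; we do not claim that the series over all of $\mathcal Z$ converges.

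\medskip
The main new input for (2) is the exact relation \eqref{eq:slope} between $\Re w$ and $\log|y|$ along the level curves of $|b|$. It turns the condition $|G|=1$ into an upper bound on $\Re E$ for all factorizations at once.

\subsection{Related work}\label{sub:related}

\paragraph{(i) Bethe ansatz predictions.}
The value of the gap is due to Gwa--Spohn \cite{GS92} at half filling and to Golinelli--Mallick \cite{GM05} at general density. The principal sheet of \eqref{eq:alphachi} gives the large deviation function of Derrida--Lebowitz \cite{DL98}. Formula \eqref{eq:spectrum}, the particle-hole labels, and the Riemann surface picture are due to Prolhac \cite{Pro14,Pro20a,Pro20b}, at a physical level of rigor. Our contribution to (1) and (2) is the proof that each label carries exactly one eigenvalue and that there are no other slow eigenvalues. The finite-size statements of Section~\ref{sec:exact} are essentially known. Completeness was studied by Iwao--Motegi \cite{IM25}, and versions of the other formulas appear in \cite{MS13,Pro20b}. We include short proofs in the form we need.

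\paragraph{(ii) Fredholm determinants for tilted minors.}
Such identities were obtained in \cite{BLL26,LT26,Pet26}. For $|z|<1$ and the canonical factorization, \eqref{eq:fredholm} is a Bernoulli walk version of the formula for the energy function in \cite{BLL26}. Hitting kernels of this kind go back to Matetski--Quastel--Remenik \cite{MQR21}. All nonconstant slow eigenfunctions lie outside this range: they have $|z|>1$ and $P\ne\varnothing$.

\paragraph{(iii) Rigorous results on relaxation.}
Distributions on the time scale $L^{3/2}$ were computed by Baik--Liu \cite{BL18} and, for general initial data, in \cite{BLL26}; see also the recent preprint \cite{KPT26}. Aggarwal--Corwin--Schmid \cite{ACS26} constructed the periodic directed landscape. Schmid--Sly \cite{SS22} proved that the mixing time is of order $1/\eps$, which implies $\gamma_{L,N}\ge c\eps$. To our knowledge, these works do not determine the limit of any nonzero rescaled eigenvalue.

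Apart from classical facts, our proofs import three results: a transition formula from \cite{BL18}, a last passage estimate from \cite{BGZ21}, and the convergence theorem of \cite{BLL26}. They are used only for (4).

\section{Factorizations and the exact spectrum}\label{sec:exact}

\subsection{Setup}

Put $\ell=\log y$ and $\delta=w+\rho=\rho\br(y-1)/(\rho+\br y)$. Then
\begin{equation}\label{eq:basic}
\frac1b=\Bigl(\frac{-w}\rho\Bigr)^N\Bigl(\frac{1+w}{\br}\Bigr)^M,\qquad d\log b=L\delta\,d\ell,\qquad dw=\bigl(\rho\br-(1-2\rho)\delta-\delta^2\bigr)d\ell .
\end{equation}
Thus the zeros of $\varphi$ correspond to the roots of $q(w)=q_0$, where $q(w)\coloneqq w^N(1+w)^M$ and $q_0\coloneqq(-\rho)^N\br^Mz$. They are simple, except for the double zero $y=1$ at $z=1$. The pairs $(z,S)$ therefore form a smooth Riemann surface $\mathcal C$ with $\binom LN$ sheets. We add to it the point $o$ where $z=0$ and all $w_i=0$.

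Define $E\coloneqq\sum_Sw$ and $U\coloneqq\prod_S(1+w)$. Comparing leading coefficients in \eqref{eq:fact} gives
\begin{equation}\label{eq:G}
G=(-1)^{N-1}z\br^L\prod_Sy=(-1)^{N-1}q_0\prod_S\frac{1+w}w=U\prod_{w\notin S}(-w),\qquad U^L=G^N .
\end{equation}
The generator $\mathcal L$ also acts on functions of lifted configurations. Let $\mathcal U$ be the operator induced by moving all particles one step to the right.

\subsection{The characteristic polynomial}

\begin{lemma}\label{lem:eigen}
We have $\mathcal L\Psi_S=E\Psi_S$, $\mathcal U\Psi_S=U\Psi_S$, and $\Psi_S(h-1)=G\,\Psi_S(h)$. The functions $\Psi_S$ attached to distinct points of $\mathcal C$ are linearly independent.
\end{lemma}

\begin{proof}
Formula \eqref{eq:Psi} makes sense for every integer sequence with $\lambda_{j+N}=\lambda_j-M$. By continuity, it suffices to check identities when the $w_i$ are distinct. The columns $f_j=w^{N-1-j}(1+w)^{\lambda_j}$ satisfy $f_{j-N}=q_0f_j$ on $S$.

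Raising $\lambda_j$ by one adds $wf_j$ to the $j$-th column, and the resulting increments of $\Psi_S$ sum to $E\Psi_S$. If $\lambda_j=\lambda_{j-1}$, then $wf_j=f_{j-1}$ and the increment vanishes. These are exactly the blocked jumps, so $\mathcal L\Psi_S=E\Psi_S$. Translation raises all $\lambda_j$, which gives the factor $U$. Passing to $h-1$ replaces $\lambda_j$ by $\lambda_{j-1}+1$ and $f_j$ by $\frac{1+w}wf_{j-1}$, which gives the factor $G$.

Now regard the $\Psi_S(h)$ as functions on $\mathcal C$. Their span contains $1$, the case $\lambda_0=\dots=\lambda_{N-1}=0$. Multiplying $\Psi_S(h)$ by the $m$-th elementary symmetric polynomial in the $1+w_i$ gives a sum, over $m$-element sets $J$, of determinants in which $\lambda_j$ is raised for $j\in J$. If the raised sequence is not nonincreasing, there is $j\in J$ with $j-1\notin J$ (mod $N$) and $\lambda_j=\lambda_{j-1}$. This $j$ can be dropped from $J$ without changing the determinant. Iterating, we see that the product is again in the span. So the span contains all symmetric polynomials in the $w_i$. These take arbitrary values at finitely many points of $\mathcal C$, which proves independence.
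\end{proof}

\begin{proposition}\label{prop:charpoly}
The joint eigenvalues of $(\mathcal L,\mathcal U)$ on the ring, with algebraic multiplicity, are the values of $(E,U)$ at the zeros of $G-1$ on $\mathcal C$, counted with their orders.
\end{proposition}

\begin{proof}
By \eqref{eq:G}, $G/z$ has a nonzero limit as $z\to\infty$ on every sheet. As $z\to0$ away from $o$, some $w\in S$ tends to $-1$, so $G\to0$. Hence $G\colon\mathcal C\to\mathbb C\setminus\{0\}$ is proper of degree $\binom LN$.

The space of functions with $f(h-1)=gf(h)$ has dimension $\binom LN$. For a regular value $g$ of $G$, Lemma~\ref{lem:eigen} provides a basis of joint eigenvectors in it. On this space, therefore, $\det(x-\mathcal L-x'\mathcal U)=\prod_{G=g}(x-E-x'U)$. Let $g\to1$.
\end{proof}

\subsection{Transition probabilities}

Let $Z\coloneqq\prod_{v\in S,\,u\notin S}(1-u/v)^{-1}$. For the canonical factorization this is the strong Szeg\H o constant. Let $\Delta$ be the denominator in \eqref{eq:Psi}. From $w-w'=(1+w)(-w')(1-y'/y)$ and \eqref{eq:G} we get
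\begin{equation}\label{eq:Z}
\frac{U^{2M}}Z=\prod_{w\in S,\,w'\notin S}(w-w')=(-1)^{\binom N2}\Delta^{-2}\prod_Sq'(w).
\end{equation}

\begin{lemma}\label{lem:Z}
We have $z\partial_z\log Z=(\sigma z\partial_z\log G)^2$.
\end{lemma}

\begin{proof}
Let $g=z\partial_z\log G$. By \eqref{eq:basic}, each zero moves according to $z\partial_z\ell=-1/(L\delta)$ and $Lz\partial_zw=\delta+1-2\rho-\rho\br/\delta$. The product of all zeros $y$ is constant, so \eqref{eq:G} gives $\sum_S1/\delta=L(1-g)=-\sum_{S^c}1/\delta$. Thus $z\partial_z\log$ of the middle product in \eqref{eq:Z} equals
\[
\frac1L\sum_{w\in S,\,w'\notin S}\Bigl(1+\frac{\rho\br}{\delta\delta'}\Bigr)=\sigma^2-\sigma^2(1-g)^2 .
\]
For $U^{2M}$ it equals $2\sigma^2g$. Subtract.
\end{proof}

\begin{proposition}\label{prop:transition}
For lifted configurations and any circle around $z=0$ of radius other than $1$,
\begin{equation}\label{eq:transition}
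\mathbb P_h(h_t=h')=-\rho^N\br^M\oint\frac{dz}{2\pi i}\sum_S\frac ZG\,\Psi_S(h)\Psi_S^*(h')\,e^{tE}.
\end{equation}
Suppose that all zeros of $G-1$ with a given value of $E$ are simple and have $z\ne1$. Then the spectral projection of $\mathcal L$ for this eigenvalue is the sum over these zeros of the operators $f\mapsto c_S\Psi_S\,\pi(\Psi_S^*f)$, where
\begin{equation}\label{eq:cS}
c_S=-\binom LN\rho^N\br^M\frac Z{\partial_zG}=\frac1{\pi(\Psi_S^*\Psi_S)} .
\end{equation}
\end{proposition}

\begin{proof}
In our labels, \cite[Proposition~5.1]{BL18} states that
\[
\mathbb P_h(h_t=h')=\oint\frac{dz}{2\pi iz}\det\Bigl[\sum_{q(w)=q_0}\frac{q_0}{q'(w)}\,w^{i-j}(1+w)^{\lambda_j-\lambda'_i-1}e^{tw}\Bigr]_{i,j=0}^{N-1}.
\]
The reflection $h\mapsto h^*$ replaces $\lambda_j$ by $-\lambda_{-1-j}=-\lambda_{N-1-j}-M$. So in the Cauchy--Binet expansion, the minors of $[w^{-j}(1+w)^{\lambda_j}]$ and $[w^i(1+w)^{-\lambda_i'}]$ indexed by $S$ are $\Delta\Psi_S(h)\prod_Sw^{1-N}$ and $(-1)^{\binom N2}\Delta U^M\Psi_S^*(h')$. Now \eqref{eq:G}, \eqref{eq:Z} and $q_0^N=U^M\prod_Sw^N$ give \eqref{eq:transition}.

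To pass to the ring, sum over the lifts $h'-m$. Heights only decrease, so we may restrict to $m\ge m_0$ with $m_0$ very negative. On a large circle the sum replaces $1/G$ by $G^{-m_0}/(G-1)$. The form $Z\,dz$ is regular at the ramification points. The factor $G^{-m_0}$ removes the singularities over $z=0$ away from $o$. So the transition probability on the ring is the sum of the residues at the zeros of $G-1$.

Each residue is $e^{tE}$ times a polynomial in $t$. This identifies the spectral projections and gives the first expression for $c_S$. For the second, apply the projection to $\Psi_S$ and use linear independence.
\end{proof}

\section{The limiting spectrum}

Write $z=-e^\nu$ with $\nu=r+i\theta$ and $|\theta|\le\pi$, using boundary values for $\theta=\pm\pi$. The roots are $\pm\omega_n$ with $n$ odd, where
\[
\omega_n=\xi_n+i\eta_n=\sqrt{2(i\pi n-\nu)},\qquad \xi_n^2=\sqrt{r^2+(\pi n-\theta)^2}-r,\qquad\eta_n^2=\xi_n^2+2r,
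\]
$\xi_n\ge0$, and $n\eta_n\ge0$. Let $\mathcal N$ be the multiset of indices of the roots in $P\cup H$. Its size is even, and its multiplicities are at most two. Then $\alpha=\alpha_0-\sum_{\mathcal N}\omega_n$ and $\chi=\chi_0+\frac13\sum_{\mathcal N}\omega_n^3$, where
\begin{equation}\label{eq:alpha0}
\alpha_0=\frac1\pi\int_0^\infty\log(1-ze^{-x})\frac{dx}{\sqrt{2x}},\qquad
\chi_0=\frac1\pi\int_0^\infty\log(1-ze^{-x})\sqrt{2x}\,dx .
\end{equation}
In this section a prime denotes $\partial_\nu$. Note that $\omega_n'=-1/\omega_n$ and $\chi'=\alpha$.

\begin{lemma}\label{lem:alpha}
Let $z\ne0$.
\begin{enumerate}
\item[(a)] If $0\le\theta\le\pi$, then $0\le\Im\alpha_0\le\eta_1$ and $\alpha_0\ne0$.
\item[(b)] If $\Re\alpha\ge0$, then $z\notin(0,1]$ and $\Re\alpha'>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\arg(1+e^{\nu-x})\in[0,\pi]$. So $\Im\alpha_0\ge0$, with equality only for real $z\le1$, and there $\alpha_0$ has the sign of $-z$. The function $\eta_1-\Im\alpha_0$ is harmonic in the strip, continuous up to the boundary, and of polynomial growth. It is positive for $\theta=0$. It vanishes for $\theta=\pi$, where both terms equal $\sqrt{2r_+}$. Apply the Phragm\'en--Lindel\"of principle.

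(b) Here $\Re\alpha_0\ge\sum\xi_n\ge0$, so $z\notin(0,1]$. Since $\alpha'=\alpha_0'+\sum1/\omega_n$, it suffices to show that $\Re\alpha_0'>0$. Off the cut, put $\varrho(x)=-\partial_x\log|1-ze^{-x}|$. Then
\[
\pi\Re\alpha_0=\int_0^\infty\varrho(x)\sqrt{2x}\,dx,\qquad \pi\Re\alpha_0'=\int_0^\infty\varrho(x)\frac{dx}{\sqrt{2x}},
\]
and $\varrho$ has the sign of $|z|e^{-x}-\cos\arg z$. It cannot be negative everywhere, and if it is positive everywhere we are done. Otherwise it changes sign once, from $+$ to $-$, at some $x_1>0$, and
\[
2x_1\Re\alpha_0'-\Re\alpha_0=\frac2\pi\int_0^\infty\varrho(x)(x_1-x)\frac{dx}{\sqrt{2x}}>0 .
\]
This identity holds at all points close to $(1,\infty)$ and off the cut. By Fatou's lemma, the strict inequality persists on $(1,\infty)$.
\end{proof}

\begin{theorem}\label{thm:zeros}
The zeros of $\alpha$ are simple, and each $\mathcal Z_A$ is finite. There is a bijection between $\mathcal Z$ and pairs of partitions $(\mu,\mu')$ under which $k=|\mu|-|\mu'|$ and $o$ corresponds to $(\varnothing,\varnothing)$. The two zeros with $|\mu|+|\mu'|=1$ have $\chi=-\gamma_*\in(-18,0)$. All remaining zeros other than $o$ have $\Re\chi<-18$.
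\end{theorem}

\begin{proof}
Simplicity follows from Lemma~\ref{lem:alpha}(b), and at $o$ from $\alpha\sim-z/\sqrt{2\pi}$. By complex conjugation, we may assume $\theta\ge0$ in Steps 1 and 2. At a zero other than $o$ we then have
\begin{equation}\label{eq:constraints}
\sum_{\mathcal N}\xi_n=\Re\alpha_0\le\alpha_0|_{\nu=r},\qquad 0\le\sum_{\mathcal N}\eta_n\le\eta_1,\qquad \mathcal N\ne\varnothing .
\end{equation}

\emph{Step 1: large $r$.} Since $\Re\omega_n^3=-2\xi_n^3-6r\xi_n$, at a zero
\[
-\Re\chi\ge2r\Re\alpha_0-\Re\chi_0=\frac2\pi\int_0^\infty(r-x)\log|1+e^{\nu-x}|\frac{dx}{\sqrt{2x}} .
\]
Let $r>0$ and $t=|r-x|$. For $x<r$, the product $(r-x)\log|1+e^{\nu-x}|$ is at least $t^2+t\log(1-e^{-t})\ge t^2-1$. For $x>r$ it is at least $-te^{-t}$. Hence
\[
-\Re\chi\ge\frac1\pi\Bigl(\frac4{15}(2r)^{5/2}-2(2r)^{1/2}-2(2r)^{-1/2}\Bigr).
\]
The right side exceeds $18$ for $r\ge9/2$ and tends to infinity. So $r$ is bounded above on $\mathcal Z_A$. Then \eqref{eq:constraints} bounds the indices in $\mathcal N$, and it bounds $r$ from below because $\xi_n^2\ge-2r$. Thus $\mathcal Z_A$ lies in a compact set and is finite.

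\emph{Step 2: $r\le9/2$.} Substitute $x=u^2/2$ in \eqref{eq:alpha0} and use $|9-u^2|\ge3|3-u|$. This gives
\[
\alpha_0|_{\nu=r}\le\alpha_0|_{\nu=9/2}\le\frac9\pi+\frac4{3\pi}<3.3 .
\]
Let $\xi(\cdot)$ be the inverse of the convex function $\xi\mapsto\xi\sqrt{\xi^2+9}$ on $[0,\infty)$. It is increasing and concave, and $\xi_n\ge\xi(|\pi n-\theta|)$. Also $\xi(\pi)>0.99$ and $\xi(3\pi)>2.43$. Suppose that $\mathcal N$ has two elements different from $1$, not both equal to $-1$. Then
\[
\sum\xi_n\ge\xi(\pi+\theta)+\xi(3\pi-\theta)\ge\xi(\pi)+\xi(3\pi)>3.4,
\]
contradicting \eqref{eq:constraints}. Four cases remain. In them we use that $|\eta_n|$ is strictly increasing in $|\pi n-\theta|$.
\begin{itemize}
\item $\mathcal N=\{1,1\}$ forces $\eta_1=0$, that is, $z\in(0,1]$. Lemma~\ref{lem:alpha}(b) excludes this.
\item $\mathcal N=\{-1,-1\}$ gives $\sum\eta_n<0$.
\item $\mathcal N=\{1,1,-1,-1\}$ forces $\theta=0$, and then $\sum\xi_n\ge4\xi(\pi)>3.3$.
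\item $\mathcal N=\{1,n\}$ with $n\ne1$ forces $-\eta_1\le\eta_n\le0$. So $n=-1$ and $\theta=0$.
\end{itemize}

\emph{Step 3: the gap.} There are two sheets with $\mathcal N=\{1,-1\}$, and they have $k=\pm1$. On each, $\alpha=\alpha_0-2\xi_1$ is strictly increasing for real $\nu=r$. It is negative at $r=0$. At $r=3.8$ we have $\alpha_0>7.6^{3/2}/(3\pi)>2.2$ and $\xi_1<1.064$, so it is positive. Hence there is one real zero $r_*\in(0,3.8)$.

Since $\chi'=\alpha$, this zero maximizes $-\chi=4r\xi_1+\frac43\xi_1^3-\chi_0$, and so $\chi(r_*)=-\gamma_*$. Evaluating at $r=0$ shows $\gamma_*>0$. The function $4r\xi_1+\frac43\xi_1^3$ has derivative $2\xi_1>0$, and $\chi_0>0$. Therefore $\gamma_*<15.2\cdot1.064+\frac43\cdot1.064^3<18$.

\emph{Step 4: the labels.} By Steps 2 and 3, all zeros other than $o$ have $|z|>1$. Over $|z|>1$, allow any $\nu$ with $z=-e^\nu$. The roots in the upper half-plane are $u_n=i\sqrt{2(\nu-i\pi n)}$, and $\Re u_n$ has the sign of $\pi n-\Im\nu$. Write
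\[
S=\{u_n\colon n\in I\}\cup\{-u_{-n}\colon n\in J\}.
\]
Each of $I,J$ is obtained from the positive odd integers by adding and removing finitely many elements. Their charges (the number added minus the number removed) sum to zero. Replacing $\nu$ by $\nu+2\pi i$ shifts $I$ and $J$ in opposite directions, so exactly one choice of $\nu$ makes both charges vanish. For this choice $I=\{2j-1-2\mu_j\}_{j\ge1}$ and $J=\{2j-1-2\mu'_j\}_{j\ge1}$ with partitions $\mu,\mu'$. So the part of $\mathcal R$ over $|z|>1$ is a disjoint union of half-planes $\Re\nu>0$ indexed by $(\mu,\mu')$, and $k=|\mu|-|\mu'|$. The zeros of Step 3 lie on the half-planes with $|\mu|+|\mu'|=1$.

Fix a half-plane. If $\Im\nu$ is large, then $P$ consists of upper roots and $H$ of lower roots, and both are nonempty. Lemma~\ref{lem:alpha}(a) shows that $|\Im\alpha_0|\le|\Im\zeta|$ for every root $\zeta$. So \eqref{eq:alphachi} gives $\Im\alpha>0$. Likewise $\Im\alpha<0$ if $-\Im\nu$ is large. For $(\varnothing,\varnothing)$ this applies as soon as $|\Im\nu|>\pi$, and the rest of the half-plane is on the principal sheet. This half-plane thus has no zeros.

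The other half-planes do not meet the principal sheet. On them $\Re\alpha\to+\infty$ as $r\to\infty$ with $\Im\nu$ fixed. At $r=0$ we have $\Re\alpha\le\Re\alpha_0-2\sqrt{\pi-|\theta|}$, where $\theta\in[-\pi,\pi]$ is $\Im\nu$ modulo $2\pi$. This is negative, because $\Re\alpha_0\le1/\sqrt{2\pi}$ always and $\Re\alpha_0<0$ for $|\theta|\ge2\pi/3$. By Lemma~\ref{lem:alpha}(b), the set $\{\Re\alpha=0\}$ is therefore a smooth graph over the $\Im\nu$ axis. Along it $d\Im\nu=\Re(1/\alpha')\,d\Im\alpha$, so $\Im\alpha$ is strictly increasing. It changes sign, and hence vanishes exactly once.
\end{proof}

\section{Convergence of the spectrum}

In this section $c,C>0$ do not depend on $N$ and $L$. We write $y=e^{\zeta/\sigma}$ with $|\Im\zeta|\le\pi\sigma$. Since $b$ is the generating function of a centered binomial variable of variance $\sigma^2$, we have $b\to e^{\zeta^2/2}$ locally uniformly. Moreover, as long as $\Re\zeta/\sigma$ is bounded,
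\begin{equation}\label{eq:gauss}
|b(y)|\le\exp\bigl(C(\Re\zeta)^2-c(\Im\zeta)^2\bigr).
\end{equation}
Indeed, put $\tilde\rho=\rho/(\rho+\br e^a)$, so that $\tilde\rho(1-\tilde\rho)$ is within a factor $e^{|a|}$ of $\rho\br$. Then $\partial_a^2\log b(e^a)=L\tilde\rho(1-\tilde\rho)$ and $|b(e^{a+i\vartheta})|=b(e^a)\bigl(1-4\tilde\rho(1-\tilde\rho)\sin^2\frac\vartheta2\bigr)^{L/2}$.

\subsection{Geometry of the zeros}

Let $s(\vartheta)=\log(\vartheta/\sin\vartheta)=\vartheta^2/6+\cdots$, an even series with positive coefficients. Consider the Jordan curve
\[
\Gamma\colon\quad y=\exp\bigl(s(\rho\vartheta)-s(\br\vartheta)+i\vartheta\bigr),\qquad|\vartheta|\le\pi,
\]
known from the theory of banded Toeplitz matrices \cite{SSt19}. It meets the real axis only at $1$ and $-\rho/\br$. On it $1+w=e^{i\rho\vartheta}\sin(\br\vartheta)/\sin\vartheta$ and $-w=e^{-i\br\vartheta}\sin(\rho\vartheta)/\sin\vartheta$. Hence $b=e^{-x}$ on $\Gamma$, and
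\[
x=L\bigl(s(\vartheta)-\rho s(\rho\vartheta)-\br s(\br\vartheta)\bigr),\qquad \Im w=\rho\br\,\vartheta\,e^{s(\vartheta)-s(\rho\vartheta)-s(\br\vartheta)} .
\]
Since $0<1-\rho^n-\br^n\le n\rho\br$ for $n\ge2$, the function $x$ is an even series with positive coefficients, and $x=\sigma^2(\vartheta^2/2+O(\vartheta^4))$ for $|\vartheta|\le1$. So the inverse function $\vartheta(x)\in[0,\pi)$ is concave, and $\vartheta(x)/\sqrt x$ is nonincreasing. With $j(x)\coloneqq\sigma\Im w/(\rho\br)$ we obtain
\begin{equation}\label{eq:theta}
\sigma\vartheta\le\sqrt{2x},\qquad \sigma\vartheta\to\sqrt{2x},\qquad \frac{d\vartheta}{dx}\le\frac{\vartheta}{2x},\qquad \sigma\vartheta\le j\le\sigma\vartheta\,e^{x/L}.
\end{equation}

Next consider a level set $|b|=e^{-r}$. On each circle $|y|=e^a$, the function $|b|$ is strictly decreasing in $|\arg y|$. So the upper half of the level set is a graph over
\[
\{a\colon|b(-e^a)|\le e^{-r}\le b(e^a)\}.
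\]
The first inequality defines an interval around $\log(\rho/\br)$, and the second holds for all $a$ if $r\ge0$. Along the graph $\delta\,d\ell$ is imaginary by \eqref{eq:basic}, so $-\delta^2d\ell=|\delta|^2d\bar\ell$. Therefore
\begin{equation}\label{eq:slope}
\frac{d\Re w}{d\log|y|}=\rho\br+|\delta|^2=\rho\br\Bigl(\rho\,\Bigl|\frac w\rho\Bigr|^2+\br\,\Bigl|\frac{1+w}{\br}\Bigr|^2\Bigr)\ge\rho\br\,e^{2r/L},
\end{equation}
where the last step is the inequality of arithmetic and geometric means.

\begin{lemma}\label{lem:S0}
Let $z\notin[1,\infty)$, $z\ne0$, and $r=\log|z|$. The set $S_0$ of zeros of $\varphi$ outside $\Gamma$ has $N$ elements. There is $a_*$ with $|a_*|\le s(\vartheta(r_+))$ such that $\log|v|\ge a_*\ge\log|u|$ for all $v\in S_0$ and all zeros $u\notin S_0$.
\end{lemma}

\begin{proof}
On $\Gamma$, the values of $\varphi$ lie in the segment $[1,1-z]$, so the winding number is zero. As $\varphi$ has a pole of order $M$ at the origin, it has $M$ zeros inside $\Gamma$.

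For $r\le0$ no zero lies on the unit circle, and continuity from $z=0$ shows that $a_*=0$ works. For $r>0$, the graph meets $\Gamma$ only where $x=r$. Let $a_*$ be the value of $\log|y|$ there. The part $a>a_*$ of the graph ends on $(-\infty,-\rho/\br)$, so it lies outside $\Gamma$. Similarly, the other part lies inside.
\end{proof}

For $z\in[1,\infty)$ we define $S_0$ as a one-sided limit, and all estimates extend by continuity. The subscript $0$ will refer to $S_0$. A general $S$ is written as $(S_0\setminus H)\cup P$.

Cauchy's theorem gives $2\pi i\log G_0=\oint_\Gamma\log\varphi\,d\ell$ and $2\pi iE_0=\oint_\Gamma\log\varphi\,dw$. The pole of $w$ at $-\rho/\br$ is harmless, because $\log\varphi$ vanishes there to order $L$. By \eqref{eq:basic}, on $\Gamma$ we have $d\Im w=\rho\br\,d\vartheta+\Im w\,dx/L$. Combining the two halves of $\Gamma$ yields
\begin{equation}\label{eq:ground}
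\begin{aligned}
\alpha_{0,L}&\coloneqq\sigma\log G_0=\frac\sigma\pi\int_0^\infty\log(1-ze^{-x})\,d\vartheta(x),\\
\chi_{0,L}&\coloneqq\frac{E_0-\rho\br\log G_0}\eps=\frac1\pi\int_0^\infty\log(1-ze^{-x})\,j(x)\,dx .
\end{aligned}
\end{equation}
Also $U_0=e^{\rho\log G_0}$, by \eqref{eq:G} and continuity from $z=0$. By \eqref{eq:theta} and concavity, the densities $\sigma\,d\vartheta/dx$ and $j$ converge to those in \eqref{eq:alpha0}. They are dominated by $1/\sqrt{2x}$ and $\sqrt{2x}\,e^{x/2}$. Hence $\alpha_{0,L}\to\alpha_0$ and $\chi_{0,L}\to\chi_0$ uniformly for bounded $z$, up to and including both sides of the cut.

\subsection{Localization}

\begin{proposition}\label{prop:local}
For each $A$ there is $R$ with the following property for large $\sigma$. If $|G|=1$ and $\Re E\ge-A\eps$, then $|z|\le R$, $|z-1|\ge1/R$, and $|\zeta|\le R$ on $P\cup H$. If in addition $P\ne\varnothing$, then $|z|\ge1/R$.
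\end{proposition}

\begin{proof}
By \eqref{eq:G} and Lemma~\ref{lem:S0}, the condition $|G|=1$ reads
\begin{equation}\label{eq:balance}
\Re\alpha_{0,L}=\sum_H\Re\zeta-\sum_P\Re\zeta=\sum_{P\cup H}|\Re\zeta-\sigma a_*|\ge0 .
\end{equation}
Since $\alpha_0<0$ at $z=1$, this keeps $z$ away from $1$.

Let $r=\log|z|\ge1$. Pair the zeros in $P$ with those in $H$, and integrate \eqref{eq:slope} between the members of each pair. This gives $\Re E\le\Re E_0-\rho\br e^{2r/L}\log|G_0|$. As $L(e^{2r/L}-1)\ge2re^{r/L}$, we get
\[
\Re E/\eps\le\Re\chi_{0,L}-2re^{r/L}\Re\alpha_{0,L}.
\]
The function $\log|1-ze^{-x}|$ differs from $(r-x)_+$ by at most $-\log(1-e^{-|r-x|})$. Split the integral of this error against $d\vartheta$ at $x=r/2$; by \eqref{eq:theta} it is at most $C\vartheta(r)$. Since $\vartheta(x)/\sqrt x$ is nonincreasing, $\int_0^r(r-x)\,d\vartheta=\int_0^r\vartheta\,dx\ge\frac23r\vartheta(r)$. For the same reason, $j(x)\le\sigma\vartheta(r)e^{r/L}\max\{1,\sqrt{x/r}\,e^{(x-r)/2}\}$. Thus
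\[
\pi\Re\alpha_{0,L}\ge\sigma\vartheta(r)\bigl(\tfrac23r-C\bigr),\qquad\pi\Re\chi_{0,L}\le\sigma\vartheta(r)e^{r/L}\bigl(\tfrac12r^2+C\bigr),
\]
and so
\[
\Re E/\eps\le-\pi^{-1}\sigma\vartheta(r)\,e^{r/L}\bigl(\tfrac56r^2-Cr\bigr).
\]
For large $\sigma$ we have $\sigma\vartheta(r)\ge\sigma\vartheta(1)\ge1$. Hence $r$ is bounded above in terms of $A$.

Now $\alpha_{0,L}$ is bounded and $a_*=O(\sigma^{-2})$. So \eqref{eq:balance} bounds $\Re\zeta$ on $P\cup H$. At these zeros $|b|=1/|z|$, and \eqref{eq:gauss} bounds both $\Im\zeta$ and $1/|z|$.
\end{proof}

\subsection{Proof of convergence}\label{sub:charts}

Let $p\in\mathcal R$ have $z\ne0,1$. Choose a large $R$ and a small closed disc around $z$ over which no root has $|\Re\zeta|=R$. By \eqref{eq:gauss} and Hurwitz's theorem, for large $\sigma$ the zeros of $\varphi$ in the strip $|\Re\zeta|<R$ are in bijection with the limiting roots there and converge to them. Let $S_L$ consist of the zeros corresponding to $S$ in the strip, together with all zeros to the right of it.

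By Lemma~\ref{lem:S0} and continuity, on either side of the cut $S_L$ arises from $S_0$ by the exchange that defines $S$. In particular $|S_L|=N$. So a neighborhood of $p$ in $\mathcal R$ is identified with a subset of $\mathcal C$, which we call a \emph{chart}. Near $o$ we take $S_L=S_0$.

Near $y=1$, \eqref{eq:basic} gives
\begin{equation}\label{eq:localw}
\log\frac{1+w}{\br}=\rho\ell-\frac{\log b}L,\qquad w=-\rho+\rho\br\,\ell-(1-2\rho)\frac{\log b}L-\int_0^\ell\delta^2d\ell ,
\end{equation}
and the last integral is $\eps(\zeta^3/3+o(1))$ for bounded $\zeta$. The number $\sum_H\log b-\sum_P\log b$ lies in $2\pi i\mathbb Z$ and tends to $2\pi ik$, so it equals $2\pi ik$ for large $\sigma$. Together with \eqref{eq:ground}, this shows that on the chart
\begin{equation}\label{eq:chart}
G=e^{\alpha_L/\sigma},\qquad U=e^{2\pi ik/L+\rho\alpha_L/\sigma},\qquad E=\frac{\rho\br\,\alpha_L}\sigma+\frac{2\pi i(1-2\rho)k}L+\eps\chi_L,
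\end{equation}
with holomorphic functions $\alpha_L\to\alpha$ and $\chi_L\to\chi$ converging uniformly.

\begin{theorem}\label{thm:spectrum}
For large $\sigma$, the eigenvalues of $\mathcal L$ with $\Re E>-A\eps$, counted with algebraic multiplicity, can be labeled by $\mathcal Z_A$ so that \eqref{eq:spectrum} holds. They have linearly independent eigenfunctions $\Psi_{p,L}$ of the form \eqref{eq:Psi}, with $\mathcal U\Psi_{p,L}=e^{2\pi ik(p)/L}\Psi_{p,L}$. Moreover, $\gamma_{L,N}/\eps\to\gamma_*$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:charpoly}, we must find the zeros of $G-1$. On a chart they are the zeros of $\alpha_L$. By Hurwitz's theorem, a small chart around $p\in\mathcal Z_A$ contains exactly one of them. It is simple and tends to $p$, and \eqref{eq:chart} gives its $E$ and $U$.

Conversely, take a sequence of zeros of $G-1$ with $\sigma\to\infty$ and $\Re E\ge-A\eps$. By Proposition~\ref{prop:local}, a subsequence lies in one chart and converges there to some $p$. By \eqref{eq:chart}, $\alpha(p)=0$ and $\Re\chi(p)\ge-A$, so $p\in\mathcal Z_A$. Thus there are no other zeros. The statement about the gap now follows from Theorem~\ref{thm:zeros}, with $A=18$.
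\end{proof}

\section{Eigenfunctions as Fredholm determinants}

\subsection{The identity}

Let $T(\psi)=[\widehat\psi(i-j)]_{i,j\ge0}$ be the Toeplitz matrix of a Laurent polynomial $\psi$. The matrices $T(\varphi_+)$ and $T(\varphi_-)$ are lower and upper unitriangular, so they have triangular inverses. The entries of
\[
\mathcal G_S\coloneqq G^{-1}T(\varphi_+)^{-1}T(\varphi_-)^{-1}
\]
are finite sums. We have $T(\varphi)\mathcal G_S=I$, because $T(\varphi)=G\,T(\varphi_-)T(\varphi_+)$. For a noncanonical factorization, $\mathcal G_S$ is an unbounded right inverse.

Let $X_n$ be the random walk with steps $\br$ and $-\rho$, taken with probabilities $\rho$ and $\br$. Assume $x_0=0$, so that $h(0)=0$. For $i,j\ge0$ define
\[
K_h(i,j)\coloneqq\mathbb P\bigl(X_L=j+1,\ X_n=h(n)\text{ for some }1\le n\le L\bigm|X_0=i+1\bigr).
\]
Then $T_h\coloneqq T(b)-K_h$ is the transition matrix of the walk killed on meeting $h$.

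\begin{theorem}\label{thm:fredholm}
If $x_0=0$, then $K_h$ has finitely many nonzero entries, and for all $z\ne0$ and all $S$
\[
\Psi_S(h)=\det(I+zK_h\mathcal G_S).
\]
\end{theorem}

\begin{proof}
By continuity, assume that $z\ne1$. The difference $X_n-h(n)$ is an integer. It can decrease only by one, and only at particle sites. So the first meeting occurs at one of the sites $x_{-m}$, $1\le m\le N$. A walk from $i+1$ that meets $h$ at $x_{-m}$ has made $m-i-1$ up steps. Hence the matrix of first meeting probabilities vanishes in the rows $i\ge N$. In the other rows it is triangular, with diagonal entries $\br^{\,x_{-m}}$. In particular, only the first $N$ rows of $K_h$ can be nonzero, and each has finite support.

Let $y\in S$. The process $(\rho+\br y)^{-n}y^{\br n-X_n}$ is a martingale. At $n=L$ it equals $zy^{-X_L}$. At a meeting at $x_{-m}$ it equals
\[
\Bigl(\frac{-w}\rho\Bigr)^m\Bigl(\frac{1+w}{\br}\Bigr)^{\lambda_{-m}}=\br^{\,-x_{-m}}\Bigl(-\frac{\br}\rho\Bigr)^mw(1+w)^Mf_{N-m}(w),
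\]
where the $f_j$ are the columns in \eqref{eq:Psi}. Let $Y$ be the $\infty\times N$ matrix $[y^{-i-1}]_{i\ge0,\,y\in S}$. Optional stopping gives
\[
(I-zT_h)Y=\begin{pmatrix}B_h\\0\end{pmatrix},\qquad \det B_h=\mathrm{const}\cdot\Psi_S(h),
\]
where $B_h$ is $N\times N$, and the nonzero constant does not depend on $h$.

For the step configuration $\lambda_0=\dots=\lambda_{N-1}=0$ we have $\Psi_S=1$. Also $K_h=0$, because after a meeting $h$ rises at every remaining step. Thus $T(\varphi)Y$ has upper block $B_{\rm step}$. By partial fractions, the first $N$ columns of $\mathcal G_S$ are combinations of the columns of $Y$. As $T(\varphi)\mathcal G_S=I$, they form the matrix $YB_{\rm step}^{-1}$.

Therefore the upper left $N\times N$ block of $I+zK_h\mathcal G_S=(I-zT_h)\mathcal G_S$ is $B_hB_{\rm step}^{-1}$. The rows $i\geq N$ are those of $I$, and the claim follows.
\end{proof}

\subsection{Scaling limit}

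From now on $\rho$ stays in a compact subset of $(0,1)$, on which the constants may depend. If $h\le\sigma$, then
\begin{equation}\label{eq:Kbound}
K_h(i,j)\le\frac C\sigma\,e^{-c(i^2+j^2)/\sigma^2}.
\end{equation}
Indeed, on one half of $[0,L]$ the walk oscillates by at least $(\max(i,j)-\sigma)/2$, which is controlled by Hoeffding's maximal inequality. Given that half, the increment over the other half is prescribed, which has probability at most $C/\sigma$.

For $p\in\mathcal Z\setminus\{o\}$, define an entire function and two Volterra kernels on $(0,\infty)$ by
\[
\kappa(x)\coloneqq\frac{\Sigma_p[e^{-x\zeta}]}x,\qquad V_\pm(x,x')\coloneqq\kappa(x-x')\mathbf 1_{\pm(x-x')>0}.
\]
Let $\fh\in C(\mathbb R/\mathbb Z)$ attain its maximum at $a$, and let $B$ be a standard Brownian motion. For $x,x'>0$ put
\[
\mathsf K_{\fh}(x,x')\,dx'\coloneqq\mathbb P_x\bigl(B_1\in dx',\ B_u\le\fh(a+u)-\fh(a)\text{ for some }u\le1\bigr).
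\]
Set $\Psi_o\coloneqq1$ and, with the determinant defined by its Fredholm series on $(0,\infty)$,
\[
\Psi_p(\fh)\coloneqq e^{2\pi ika}\det\bigl(I+z\,\mathsf K_{\fh}\,e^{V_+}e^{V_-}\bigr).
\]

\begin{theorem}\label{thm:eigenfunctions}
For each $p\in\mathcal Z$, the functions $\Psi_{p,L}$ are bounded uniformly in $h$ and in large $L$. If $\sigma^{-1}h_L(L\,\cdot)\to\fh$ uniformly, with $\fh$ continuous, then $\Psi_{p,L}(h_L)\to\Psi_p(\fh)$. The function $\Psi_p$ is bounded, continuous, and independent of the choice of $a$.
\end{theorem}

\begin{proof}
Let $p\ne o$. Define $\Sigma_L$ as in \eqref{eq:Sigma}, using $S_L$, $\varphi$, and the circle $\Re\zeta=R$. By the residue theorem, $\Sigma_L[y^{-n}]$ equals $\sum_{S_L}y^{-n}$ for $n>0$, zero for $n=0$, and $-\sum_{S_L^c}y^{-n}$ for $n<0$. So, as formal series,
\[
\frac1{\varphi_\pm}=\exp\sum_{\pm n>0}\kappa_ny^n,\qquad\sigma\kappa_n=\Sigma_L\Bigl[\frac{e^{-x\zeta}-1}x\Bigr],\quad x=\frac n\sigma .
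\]
On the circle, $\varphi$ is bounded away from zero. By \eqref{eq:gauss} and Cauchy's estimate, $|\partial_\zeta\varphi|\le Ce^{-c(\Im\zeta)^2}$ there. Hence $|\sigma\kappa_n|\le Ce^{R|x|}$, and $\sigma\kappa_n-\kappa(x)\to0$ locally uniformly in $x$.

Expanding the exponentials and using $G=1$, we see that $\sigma(\mathcal G_S-I)(i,j)$ is at most $Ce^{C(i+j)/\sigma}$ in absolute value. On the scale $\sigma$ it converges to the kernel of $e^{V_+}e^{V_-}-I$ off the diagonal.

Choose a particle of $h_L$ at a site $aL+o(L)$ and move it to the origin, with label $0$. This produces the factor $e^{2\pi ika}+o(1)$, and the new height function is at most $o(\sigma)$. By the local limit theorem and the invariance principle for bridges \cite{Lig68}, $\sigma K_h$ converges to $\mathsf K_{\fh}$ on the scale $\sigma$. Here we use that the Brownian bridge almost surely does not touch the barrier without crossing it. To see this, write the bridge as a Gaussian multiple of $u(1-u)$ plus an independent process.

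By \eqref{eq:Kbound}, the rescaled kernel of $K_h\mathcal G_S$ converges and is bounded by $Ce^{-cx^2+Cx'}$. Hadamard's inequality and dominated convergence give the convergence of the Fredholm series. For an arbitrary $h$, the same estimates apply after we move its maximum, which is at a particle, to the origin. This gives the uniform bound. The last assertions follow because the limit holds along every approximating sequence.
\end{proof}

\section{Spectral expansion}

To turn the location of the eigenvalues into estimates on $e^{t\mathcal L}$, we show that at times of order $1/\eps$ the transition matrix is close to one with bounded density. For any $h$, let $\widehat h=h(n_0+\cdot)-h(n_0)$, where $n_0$ maximizes $h$. By Lemma~\ref{lem:eigen} and $|U|=|G|^\rho$,
\begin{equation}\label{eq:hat}
|\Psi_S(h)|=|G|^{-\max h}\,|\Psi_S(\widehat h)| .
\end{equation}

\subsection{Estimates on a fixed circle}

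Let $|z|=1/2$. Then $S_0$ gives the canonical factorization, and $\mathcal G_0=T(\varphi)^{-1}$ on $\ell^2$. The series $\log\varphi=-\sum z^nb^n/n$ shows that $G_0^{\pm1}$, and the Wiener norms of the canonical factors and their inverses, are bounded. It also shows that the Fourier coefficients $l_n$ of $\log\varphi$ satisfy $|l_n|\le C/\sigma$ and $\sum|nl_n|\le C\sigma$. So $\log Z_0=\sum_{n\ge1}nl_nl_{-n}$ is bounded.

Write $K=K_{\widehat h}$ and $T=T(b)$. By \eqref{eq:Kbound}, $0\le\tr(T^n-T_{\widehat h}^n)\le n\tr(KT^{n-1})\le Cn$. Therefore Theorem~\ref{thm:fredholm} gives
\begin{equation}\label{eq:Psi0}
\log\Psi_{S_0}(\widehat h)=\sum_{n\ge1}\frac{z^n}n\tr\bigl(T^n-T_{\widehat h}^n\bigr)=O(1).
\end{equation}

\begin{lemma}\label{lem:sum}
Fix $\tau,B>0$ and let $t=\tau/\eps$. Uniformly in large $L$, in $h$, in $|z|=1/2$, and in real $m$ with $|m+\rho\br t|\le B\sigma$,
\[
\sum_SW(S)\le C,\qquad W(S)\coloneqq|Z|\,|\Psi_S(\widehat h)|^2\,|G|^m\,|e^{tE}| .
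\]
\end{lemma}

\begin{proof}
The bounds above and \eqref{eq:ground} give $0<W(S_0)\le C$. By \eqref{eq:Z}, $W(S)$ is proportional to the squared modulus of the minor with columns $S$ of a fixed $N\times L$ matrix. Reduce this matrix to the form $(I\ \ \mathsf X)$, with $I$ in the columns $S_0$. The Cauchy--Binet formula gives
\[
\sum_S\frac{W(S)}{W(S_0)}=\det(I+\mathsf X\mathsf X^*)\le\exp\sum_{v\in S_0,\,u\notin S_0}\frac{W(S_{uv})}{W(S_0)},
\]
where $S_{uv}$ is $S_0$ with $v$ replaced by $u$. It remains to bound the last sum.

The zeros lie on the level set $|b|=2$, where $\log|y|$ is bounded. By \eqref{eq:gauss}, on this set $c\le|\Re\zeta|\le|\zeta|\le C|\Re\zeta|$. Also $|\delta|\ge c|\Re\zeta|/\sigma$ there. By \eqref{eq:gauss} and Jensen's formula, $O(R^2)$ zeros have $|\zeta|\le R$. Put $D=|\zeta_u|+|\zeta_v|$. Below, $\varphi_\pm$ are the canonical factors.

\emph{The factor $Z$.} Since $y\varphi'(y)=-L\delta$ at a zero,
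\[
\Bigl|\frac{Z_{uv}}{Z_0}\Bigr|=\frac{|G_0\varphi_+(u)\varphi_-(v)|^2}{L^2|\delta_u\delta_v|\,|1-u/v|\,|1-v/u|}\le C .
\]

\emph{The factor $\Psi$.} The generating function $\sum_{i,j}\mathcal G_0(i,j)y_1^iy_2^{-j}$ is the reciprocal of $G_0\varphi_+(y_1)\varphi_-(y_2)(1-y_1/y_2)$. Passing to $S_{uv}$ multiplies it by
\[
\frac{(v-y_1)(y_2-u)}{(u-y_1)(y_2-v)}=1+\frac{(v-u)(y_2-y_1)}{(u-y_1)(y_2-v)} .
\]
Hence $\mathcal G_{uv}=\mathcal G_0+(v/u-1)\mathsf f\,\mathsf g^\top$ with $|\mathsf f_i|\le C|u|^{-i}$ and $|\mathsf g_j|\le C|v|^j$. Also $(I+zK\mathcal G_0)^{-1}=I-zK(I-zT_{\widehat h})^{-1}$. So by Theorem~\ref{thm:fredholm},
\[
\frac{\Psi_{S_{uv}}(\widehat h)}{\Psi_{S_0}(\widehat h)}=1+z\Bigl(\frac vu-1\Bigr)\Bigl(\mathsf g^\top K\mathsf f-z\,\mathsf g^\top K(I-zT_{\widehat h})^{-1}K\mathsf f\Bigr).
\]
Here $|v/u-1|\le CD/\sigma$, and the resolvent has norm at most $2$ on $\ell^2$. By \eqref{eq:Kbound}, both $|\mathsf g^\top K\mathsf f|$ and $\|K^\top\mathsf g\|_2\|K\mathsf f\|_2$ are at most $C\sigma e^{CD^2}$. The ratio is thus $O(e^{CD^2})$.

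\emph{The remaining factors.} Let $\mathsf e(y)=\Re w-\rho\br\log|y|$. The exchange multiplies $|G|^m|e^{tE}|$ by at most $\exp(BD+t\,\mathsf e(u)-t\,\mathsf e(v))$. The level set has two positive points, both with $\zeta=O(1)$. By \eqref{eq:localw}, the values of $\mathsf e$ at these points differ by $O(\eps)$. Integrate \eqref{eq:slope} from them to $u$ and $v$, and use $\eps\asymp\sigma^{-3}$. This gives $\mathsf e(v)-\mathsf e(u)\ge\eps(cD^3-C)$.

Altogether, $W(S_{uv})/W(S_0)\le Ce^{CD^2-c\tau D^3}$, which has a bounded sum over $u$ and $v$.
\end{proof}

\subsection{Bounded densities}

Below, $\|\cdot\|$ is the operator norm on bounded functions of ring configurations.

\begin{proposition}\label{prop:density}
Fix a sufficiently small $\tau>0$ and let $t=\tau/\eps$. For every $\beta>0$ there is $C$ such that, for large $L$, we have $e^{t\mathcal L}=\mathsf A+\mathsf R$ with nonnegative matrices satisfying $\mathsf A(h,h')\le C\pi(h')$ and $\|\mathsf R\|\le\beta$.
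\end{proposition}

\begin{proof}
Let $\mathsf A$ be the contribution of the event $|\min h_t-\max h+\rho\br t|\le B\sigma$. Apply \eqref{eq:transition} on $|z|=1/2$. Then use \eqref{eq:hat}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:sum} with $m=\min h'-\max h-1$. Each lift $h'$ in the event has probability at most $C\rho^N\br^M\le C\pi(h')/\sigma$. A ring configuration has at most $2B\sigma+1$ such lifts, so $\mathsf A(h,h')\le C\pi(h')$.

It remains to show that the event has probability at least $1-\beta$ when $B$ is large. We may assume $h=\widehat h$.

For the upper tail, take $z=1/2$. By \eqref{eq:Psi0}, $\Psi_{S_0}(h')$ is positive and comparable to $\exp(-\alpha_{0,L}\max h'/\sigma)$, and $\alpha_{0,L}$ has a negative limit. The identity $\mathbb E_h\Psi_{S_0}(h_t)=e^{tE_0}\Psi_{S_0}(h)$ and \eqref{eq:ground} give
\[
\mathbb P_h(\max h_t+\rho\br t>B\sigma)\le Ce^{-cB}.
\]

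For the lower tail we use the following consequence of \cite[Theorems~4.1 and~4.2]{BGZ21}. Give the sites of $\mathbb Z^2$ independent exponential weights of mean one. Take a parallelogram with two sides of length $2n^{2/3}$ on the antidiagonals with coordinate sums $0$ and $2n$, whose other sides have slope in a fixed compact subset of $(0,\infty)$. With probability at least $1-Ce^{-cs}$, every $\mathbf u$ in its first third is joined to every $\mathbf v$ in its last third by an up-right path inside the parallelogram, of weight at least
\[
\bigl(\sqrt{v_1-u_1}+\sqrt{v_2-u_2}\bigr)^2-sn^{1/3}.
\]

Give the site $(j,l)$ the waiting time for the jump of $\lambda_j$ to $l$. These weights are independent, apart from periodicity under $(N,-M)$. Initially $\lambda_j\le0$ for $j\ge0$. So the time when $\lambda_j$ reaches $l$ is at least the weight of any up-right path from $(1,1)$ to $(j,l)$.

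Suppose that $\min h_t+\rho\br t<-B\sigma$. Since $h(x_j)=-\br j-\rho\lambda_j$, there is then $j\in[\rho^2t,\rho^2t+N]$ with
\[
\lambda_j(t)\ge l_j\coloneqq\bigl\lfloor(\rho\br t+B\sigma-1-\br j)/\rho\bigr\rfloor .
\]
The points $(j,l_j)$ are within $O(L)$ of $(\rho^2t,\br^2t)$. For fixed $B$ and large $L$,
\[
\bigl(\sqrt j+\sqrt{l_j}\bigr)^2=\frac j\rho+\frac{l_j}{\br}-\frac{(\br\sqrt j-\rho\sqrt{l_j})^2}{\rho\br}\ge t+(B-C)\sigma .
\]
Cover these points by the last thirds of parallelograms with $n\asymp t$, each containing $(1,1)$ in its first third. The number of parallelograms is bounded independently of $B$ and $L$. Since $n^{2/3}\asymp\tau^{2/3}L$ and $\tau$ is small, no two points of one parallelogram differ by a multiple of $(N,-M)$. So the weights inside each are independent. As $n^{1/3}\asymp\sigma$, the cited estimate bounds the lower tail by $Ce^{-cB}$.
\end{proof}

\subsection{The expansion for TASEP}

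\begin{theorem}\label{thm:expansion}
Let $\rho$ stay in a compact subset of $(0,1)$. For each $A$ there is $C$ such that, for all large $L$, all $t\ge0$, and all $h$ and $f$ on the ring,
\begin{equation}\label{eq:expansion}
\Bigl|\mathbb E_hf(h_t)-\sum_{p\in\mathcal Z_A}e^{tE_{p,L}}\Psi_{p,L}(h)\frac{\pi(\Psi_{p,L}^*f)}{\pi(\Psi_{p,L}^*\Psi_{p,L})}\Bigr|\le Ce^{-A\eps t}\|f\|_\infty .
\end{equation}
The denominators are bounded away from zero. In particular,
\[
\tfrac12e^{-\gamma_{L,N}t}\le\max_h\|\mathbb P_h(h_t\in\cdot)-\pi\|_{\rm TV}\le Ce^{-\gamma_{L,N}t}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:spectrum} and Proposition~\ref{prop:transition}, the sum equals $e^{t\mathcal L}\Pi f$, where $\Pi$ is the spectral projection for $\Re E>-A\eps$. Take $\mathsf P=e^{(\tau/\eps)\mathcal L}=\mathsf A+\mathsf R$ from Proposition~\ref{prop:density}, with $2\beta<e^{-A\tau}$. For complex $u$ with $|u|\ge2\beta$, put
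\[
\mathsf B_u=(u-\mathsf R)^{-1}\mathsf A,\qquad d_L(u)=\det(I-\mathsf B_u).
\]
We have $|\mathsf B_u(h,h')|\le C\pi(h')/|u|$. Fredholm's formulas and Hadamard's inequality give
\[
|d_L(u)-1|\le C/|u|,\qquad \|(u-\mathsf P)^{-1}\|\le C+C/|d_L(u)| .
\]

The $d_L$ form a normal family, and no limit point vanishes identically. The zeros of $d_L$ are eigenvalues of $\mathsf P$. By Theorem~\ref{thm:spectrum}, applied with a slightly larger $A$, they stay away from the circle $|u|=e^{-A\tau}$. By Hurwitz's theorem, $|d_L|\ge c$ on this circle. Hence
\[
\|\mathsf P^n(I-\Pi)\|=\Bigl\|\frac1{2\pi i}\oint_{|u|=e^{-A\tau}}u^n(u-\mathsf P)^{-1}du\Bigr\|\le Ce^{-A\tau n},\qquad n\ge0 .
\]
Since $e^{t\mathcal L}$ is a contraction, \eqref{eq:expansion} follows for all $t$.

For the denominators, let $p\ne o$ and use \eqref{eq:cS}. We have $\binom LN\rho^N\br^M\le C/\sigma$. Also $|\partial_zG|\ge c/\sigma$, because $p$ is a simple zero of $\alpha$. It remains to bound $Z$. At $z=-1/2$ on the sheet of $p$, a bound follows from \eqref{eq:chart} and Lemma~\ref{lem:sum}, applied to the step configuration with $m=-\rho\br t$. Join this point to $p$ by a path avoiding $z=0,1$. Along it, $z\partial_z\log Z=(z\partial_z\alpha_L)^2$ by Lemma~\ref{lem:Z}, and this is bounded.

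The upper bound on the total variation distance now follows by taking $A=18$ and using the uniform bound of Theorem~\ref{thm:eigenfunctions}. For the lower bound, take an eigenfunction that attains the gap. It has mean zero. Test against it, starting from a point where its modulus is maximal.
\end{proof}

\subsection{The periodic KPZ fixed point}

Let $\sigma^{-1}h_L(L\,\cdot)\to\fh\in C(\mathbb R/\mathbb Z)$ uniformly, and let $t=\tau/\eps$. By \cite[Theorem~1.4]{BLL26}, for TASEP started from $h_L$, the finite-dimensional distributions of
\begin{equation}\label{eq:rescaled}
a\mapsto\sigma^{-1}\bigl(h_t(aL+(1-2\rho)t)+\rho\br t\bigr)
\end{equation}
converge to those of the periodic KPZ fixed point $\mathcal H_\tau$ started from $\fh$. Let $\mathcal X$ be the space $C(\mathbb R/\mathbb Z)$ modulo constants.

\begin{theorem}\label{thm:kpz}
The expansion \eqref{eq:kpz} holds uniformly in $\fh\in\mathcal X$, $\tau>0$, and bounded continuous $f\colon\mathcal X\to\mathbb C$. Its denominators are nonzero. Moreover:
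\begin{enumerate}
\item[(a)] For $\mathsf E\in\mathbb C$, consider the bounded continuous $f$ on $\mathcal X$ with $\mathbb E_{\fh}f(\mathcal H_\tau)=e^{\tau\mathsf E}f(\fh)$ for all $\tau$ and $\fh$. They form the span of the $\Psi_p$ with $p\in\mathcal Z$ and $\chi(p)=\mathsf E$.
\item[(b)] For the laws on $\mathcal X$ and all $\tau>0$,
\[
\tfrac12e^{-\gamma_*\tau}\le\sup_{\fh\in\mathcal X}\|\mathbb P_{\fh}(\mathcal H_\tau\in\cdot)-\mathbb P(\mathfrak b\in\cdot)\|_{\rm TV}\le Ce^{-\gamma_*\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Under $\pi$, the rescaled height function converges to $\mathfrak b$ in $\mathcal X$. By Proposition~\ref{prop:density} and the Markov property, the functions \eqref{eq:rescaled} are therefore tight in $\mathcal X$ for every $\tau>0$. So they converge in law in $\mathcal X$ to a continuous version of $\mathcal H_\tau$.

Apply \eqref{eq:expansion} to $f$ evaluated at \eqref{eq:rescaled}, with the shift $(1-2\rho)t$ rounded to an integer. The shift multiplies the $p$-th term by $e^{-2\pi ik(1-2\rho)t/L}(1+o(1))$, which cancels the drift in \eqref{eq:spectrum}. By Theorem~\ref{thm:eigenfunctions} and the extended continuous mapping theorem, every term converges. This gives \eqref{eq:kpz}, with nonzero denominators. In the same way, the eigenvalue equation for $\Psi_{p,L}$ passes to the limit and gives $\mathbb E_{\fh}\Psi_p(\mathcal H_\tau)=e^{\tau\chi(p)}\Psi_p(\fh)$.

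Let $f$ be as in (a), and take $A>-\Re\mathsf E$. The difference between $e^{\tau\mathsf E}f(\fh)$ and the sum in \eqref{eq:kpz} is $O(e^{-A\tau})$. It is also a finite combination of exponentials whose exponents have real part greater than $-A$. So it vanishes identically, and comparing the coefficients of $e^{\tau\mathsf E}$ proves (a).

Part (b) follows as in Theorem~\ref{thm:expansion}, because the total variation distance on $\mathcal X$ is a supremum over bounded continuous test functions.
\end{proof}

\end{document}
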